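# A Sharp Threshold for Robust Multi-object Matching on Expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much arbitrary corruption multi-object matching can tolerate on graphs whose second eigenvalue is at most $\lambda$. The threshold is $\sqrt\lambda$. If a fraction $\alpha>\sqrt\lambda$ of the keypoint matches is correct, a polynomial-time algorithm recovers a fraction $(\alpha^2-\lambda)/(1-\lambda)$ of the ground truth in expectation, for any number of keypoints. If $\alpha\le\sqrt\lambda$, no estimator can guarantee a fraction independent of the number of keypoints.

The same threshold governs exact recovery. If a track wins the vote of the neighbors at every node by a margin above $\sqrt\lambda$, we recover it exactly, in polynomial time, within a list whose size does not depend on the number of objects. Below $\sqrt\lambda$ no such list exists. Most matches at every keypoint may be wrong, and the graph need not have short cycles. As a consequence, maximum consensus synchronization over any finite group can be solved exactly under the same margin. The main tool is a dimension-free inequality for the graph connection Laplacian.

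## 1 Introduction

Multi-object matching asks for a common labeling of the keypoints of $n$ objects, given unreliable matches between some pairs of objects. In structure from motion the objects are images, and the keypoints that share a label form the *track* of one 3D point. When each image has $m$ keypoints, the problem is known as permutation synchronization.

Most of its theory assumes independent, uniformly random errors. Shi, Li and Lerman [1] argued that real errors are different: they concentrate on poor images, and repetitive structures make them consistent with one another. They proposed a method based on powers of the graph connection weight matrix. Their guarantee covers one reweighting step in a model where all corrupted edges meet a single "superspreader" node, and they asked for exact recovery guarantees, under other corruption models, from the theory of the graph connection Laplacian (GCL).

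We study the general question behind their work. What can be recovered efficiently when both the locations and the values of the errors are arbitrary, and the errors may be the majority everywhere?

### 1.1 Relevant Works

**Synchronization.** Spectral methods [2, 3], semidefinite relaxations [4, 5] and projected power iterations [6, 7] tolerate a majority of errors when the errors are random. Cycle-edge message passing [8] and its extensions [9, 10] allow adversarial errors, but require most short cycles through each edge to be clean. Depth descent [11] allows a small adversarial fraction at each node for rotations. Its authors note that a unique answer cannot be guaranteed beyond the fraction $1/4$.

**Unique games.** Finding one track is a unique game with alphabet size $m$. On expanders, nearly satisfiable games can be approximately solved [12, 13] and list decoded [14]. Subspace enumeration [15] and global correlation rounding [16, 17] handle more general situations, in time exponential in $m$. Bafna and Minzer [18] treat affine games of low value on Johnson graphs, for a fixed alphabet.

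**Stable instances.** The closest exact result is due to Bilu, Daniely, Linial and Saks [19], for MAX-CUT, where $m=2$. They solve locally stable instances with any fixed margin on dense graphs, and with a sufficiently large margin when the cut edges form an expander. Margin conditions also appear in the search for dense overlapping communities [20].

**Borrowed ideas.** Our spectral inequality is a matrix version of the tensoring argument of [16]; see also the comparison of label-extended and base graphs in [17]. To remove the dependence of the threshold on $m$, we use an inequality between fidelity and affinity from quantum information [21]. Minimum-norm relaxations are standard in list decoding [22, 23]. Enumerating a few samples is Maurey's method, used algorithmically in [24]. Our lower bound adapts the folded noise graph of [25].

### 1.2 This Work

Our contributions are as follows.

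- We prove that $\sqrt\lambda$ is the sharp threshold for partial recovery under arbitrary corruption, whether the corruption affects single keypoints or whole permutations (Theorem 5.1).
- We prove that it is also the sharp threshold for exact recovery within a bounded list, and we attain it in time polynomial in $n$ and $m$ (Theorem 5.2).
- Under the same margin we solve maximum consensus synchronization over any finite group exactly, with a number of group operations that does not depend on the group (Theorem 5.3). Every node may be a superspreader.
- We deduce unique exact recovery in a regime where every pairwise map may be wrong, and an approximation for unique games on expanders at every value (Corollaries 5.4 and 5.5).

We fix notation in §2 and describe the obstacles in §3. The algorithms are in §4 and their guarantees are in §5. The appendix contains the proofs.

## 2 Preliminaries

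### 2.1 Permutation Synchronization

Let $G([n],E)$ be a connected simple graph with $n\ge2$ and degrees $d_i$. Put $\pi_i=d_i/(2|E|)$, so that $\pi_i\ge n^{-2}$. Node $i$ carries an unknown $m\times m$ permutation matrix $P_i^*$. For $ij\in E$ we observe a permutation matrix $\tilde X_{ij}=\tilde X_{ji}^\top$, a corrupted version of $X^*_{ij}=P_i^*P_j^{*\top}$.

The *fraction of correct matches* is the average of $\langle\tilde X_{ij},X^*_{ij}\rangle/m$ over $E$. The *fraction of good edges* is the fraction of edges with $\tilde X_{ij}=X^*_{ij}$; it is never larger. The *overlap* of an estimate is

$$\operatorname{ov}(\hat P,P^*)=\max_Q\sum_i\pi_i\langle\hat P_i,P_i^*Q\rangle/m,$$

where $Q$ ranges over permutation matrices.

We also use *partial instances*. There node $i$ has $m_i\le m$ keypoints, and $\tilde X_{ij}=\tilde X_{ji}^\top$ is a $0/1$ matrix with at most one $1$ in each row and column.

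### 2.2 Tracks and Votes

A *track* $t=(t_i)_{i\in[n]}$ selects one keypoint at each node, encoded by a standard basis vector $t_i$. The true tracks are $(P_i^*e_a)_i$ for $a\in[m]$. A track *satisfies* $ij$ if $\tilde X_{ij}t_j=t_i$, and $\operatorname{val}(t)$ is the fraction of edges it satisfies.

Let $\mathcal X$ be the convex hull of all tracks, a product of simplices. For $x\in\mathcal X$, the *votes* at node $i$ are

$$v_i(x)=\frac1{d_i}\sum_{j\in N(i)}\tilde X_{ij}x_j .$$

**Definition 2.1.** A track $t$ is *$\varepsilon$-stable* if, for every $i$, the entry of $v_i(t)$ selected by $t_i$ exceeds every other entry by at least $\varepsilon$.

Stability asks only for a plurality. For example, a track that receives 2% of the votes at each node is $0.01$-stable if no competing keypoint receives more than 1%.

In synchronization over a finite group $\Gamma$, with $|\Gamma|\ge2$, we observe elements $\tilde g_{ij}=\tilde g_{ji}^{-1}$, which equal $g_i^*g_j^{*-1}$ on good edges. Let $\Gamma$ be the keypoint set of each node, and let $\tilde g_{ij}$ act by left multiplication. We call this the *regular instance*. Its tracks are the assignments $(g_i)$, and a *maximum consensus* assignment is one that maximizes $\operatorname{val}$. For $\Gamma=S_m$ this instance has $m!$ keypoints per node, so our algorithms never write it down.

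### 2.3 The Graph Connection Weight and Laplacian

Let $A_{ij}=\mathbf 1_{ij\in E}/\sqrt{d_id_j}$ and $\varphi_i=\sqrt{\pi_i}$. For $0\le\lambda<1$, we call $G$ a *$\lambda$-expander* if the second largest eigenvalue of $A$ is at most $\lambda$. Equivalently,

$$\langle A,Y\rangle\le\lambda\operatorname{tr}Y+(1-\lambda)\,\varphi^\top Y\varphi\qquad\text{for all }Y\succeq0.\tag{1}$$

The normalized graph connection weight matrix $S$ has blocks $S[i,j]=A_{ij}\tilde X_{ij}$, and $I-S$ is the normalized GCL [26]. We have $\|S\|\le1$. For a block vector $x$, write $\bar x_i=\sqrt{\pi_i}\,x_i$. Then $(S\bar x)_i=\sqrt{\pi_i}\,v_i(x)$. For a track, $\|\bar t\|=1$ and $\bar t^\top S\bar t=\operatorname{val}(t)$.

We write $\|\cdot\|_*$ for the nuclear norm and $\|y\|_K^2=y^\top Ky$. Convex programs are treated as solved exactly. Solving them to inverse polynomial accuracy costs an arbitrarily small additive term in Theorem 5.1(a), and is absorbed by the constants elsewhere.

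## 3 Drawbacks of Existing and Possible Solutions

Suppose that the wrong matches follow a second consistent labeling and outnumber the correct ones. Least squares, the top $m$ eigenvectors of $S$ and high powers of $S$ then all favor the wrong labeling. A successful method has to retain every labeling that explains enough of the data, so it needs a bound on how many there are.

Cycle tests meet a different obstacle. A sparse graph may have no short cycles, and if every pairwise map is partly wrong there are no clean cycles of any length.

One could search the whole top eigenspace of $S$. Its dimension is $m$ even without corruption, so the search takes time exponential in $m$, and exponential in $m!$ on the regular instance. It also gives only approximate solutions.

## 4 Our Proposed Method

### 4.1 The Spectrum above $\sqrt\lambda$

The following inequality holds however the measurements were chosen.

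**Proposition 4.1.** Let $G$ be a $\lambda$-expander, and let the blocks $\tilde X_{ij}=\tilde X_{ji}^\top$ be any matrices of operator norm at most $1$. Suppose that $0\preceq Z\preceq\Theta$, where $\Theta$ is diagonal and $\operatorname{tr}Z=1$. Then

$$\langle S,Z\rangle^2\le\lambda+\Big(\sum_i\pi_i\operatorname{tr}\Theta[i,i]\Big)^{1/2}.$$

We use two consequences.

**Proposition 4.2.** In the same setting, let $\sqrt\lambda<\sigma\le1$ and $C=(\sigma^2-\lambda)^{-2}$, and assume that all $m_i\le m$.

(a) At most $Cm$ eigenvalues of $S$ are at least $\sigma$.

(b) There is a matrix $K$ such that

$$K\succeq0,\qquad S\preceq\sigma I+K,\qquad K_{uu}\le C\pi_i\ \text{ for every keypoint }u\text{ of every node }i.\tag{2}$$

The diagonal bound in (2) does not involve $m$. It allows each track to be approximated in the seminorm $\|\cdot\|_K$ using a bounded number of its keypoints.

### 4.2 Partial Recovery

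For errors in single keypoints we use the standard semidefinite feasible set [4]. Among the points that explain enough matches, we take the one of least norm.

**Algorithm 1** (input: $\tilde X$, $\alpha$).

1. Consider the block matrices $M\succeq0$ with doubly stochastic blocks, $M[i,i]=I$ and $\sum_{ij\in E}\langle M[i,j],\tilde X_{ij}\rangle\ge\alpha m|E|$. Among them minimize $\sum_{ij\in E}\|M[i,j]\|_F^2$.
2. Draw $j\sim\pi$. For each $i$, use a Birkhoff decomposition to draw a permutation matrix $\hat P_i$ with mean $M[i,j]$.

To recover whole group elements we use powers of $S$, as in [1]. We combine them into a filter that treats all large eigenvalues nearly equally. Put $\Delta=\alpha-\sqrt\lambda$ and $l=\lceil128\Delta^{-2}\ln n\rceil$. Let $p(y)=\sum_{s=0}^lp_sy^s$ be the probability that the average of $l$ independent signs of mean $y$ is at least $\sqrt\lambda+3\Delta/8$.

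**Algorithm 2** (input: $\tilde g$, $\alpha$, $\lambda$).

1. Draw $j\sim\pi$ and run $4^ln^2$ independent random walks $j=i_0,\dots,i_l$ on $G$.
2. For each walk put $w_s=\tilde g_{i_si_{s-1}}\cdots\tilde g_{i_1i_0}$. Let $\hat r_j$ be the average, over the walks, of the sparse vectors $\sum_sp_s\sqrt{d_j/d_{i_s}}\;e_{(i_s,w_s)}$.
3. For each $i$, draw $\hat g_i=g$ with probability proportional to $\hat r_j(i,g)^2$. Choose arbitrarily if all these entries vanish.

### 4.3 Exact Recovery

Given $\varepsilon>\sqrt\lambda$, set

$$\kappa=\frac{\varepsilon-\sqrt\lambda}2,\qquad\sigma=\varepsilon-\kappa,\qquad q=\lceil1000\kappa^{-7}\rceil .$$

**Algorithm 3** (input: $\tilde X$, $\varepsilon$, $\lambda$). Find $K$ satisfying (2) by semidefinite programming. For each choice of nodes $i_1,\dots,i_q$ and of a keypoint $u_s$ at each $i_s$, do the following.

1. Put $z=\frac1q\sum_se_{u_s}/\sqrt{\pi_{i_s}}$. Maximize over $x\in\mathcal X$ the function
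$$\Phi_z(x)=\bar x^\top(S-\sigma I)\bar x-2\|\bar x-z\|_K^2,$$
which is concave by (2).
2. Starting from the maximizer, repeat $\lceil4\kappa^{-1}\ln n\rceil$ times the projected power step
$$x_i\leftarrow\operatorname{Proj}\big(x_i+\tfrac12(v_i(x)-\sigma x_i)\big),$$
simultaneously for all $i$. Here $\operatorname{Proj}$ is the Euclidean projection onto the simplex.
3. Select the largest entry of each $x_i$. Output the resulting track if it is $\varepsilon$-stable.

## 5 Theoretical Guarantees for Arbitrary Corruption

The first theorem assumes only a lower bound on the total amount of correct data.

**Theorem 5.1.** Fix $0<\alpha<1$ and $0\le\lambda<1$.

(a) Let $\alpha>\sqrt\lambda$. If $G$ is a $\lambda$-expander and the fraction of correct matches is at least $\alpha$, then Algorithm 1 runs in time $\operatorname{poly}(n,m)$ and
$$\mathbb E\operatorname{ov}(\hat P,P^*)\ge\frac{\alpha^2-\lambda}{1-\lambda}.$$

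(b) Let $\alpha>\sqrt\lambda$ and let $\Gamma$ be any finite group. If $G$ is a $\lambda$-expander and the fraction of good edges is at least $\alpha$, then Algorithm 2 uses $\operatorname{poly}(n)$ operations and
$$\mathbb E\max_{h\in\Gamma}\sum_i\pi_i\mathbf 1\{\hat g_i=g_i^*h\}\ge\frac{(\alpha-\sqrt\lambda)^6}{5000}.$$

(c) Let $\alpha\le\sqrt\lambda$, $m\ge2$ and $L\ge1$. Consider any randomized estimator that outputs $L$ candidates. There is an instance on a $\lambda$-expander, with a fraction at least $\alpha$ of good edges, on which its best candidate has expected overlap at most $2/\sqrt m$.

The second theorem concerns exact recovery.

**Theorem 5.2.** Fix $0<\varepsilon\le1$ and $0\le\lambda<1$.

(a) Let $\varepsilon>\sqrt\lambda$. Every instance on a $\lambda$-expander, including every partial instance, has at most $2m^q$ tracks that are $\varepsilon$-stable. Algorithm 3 outputs exactly these tracks in time $(nm)^{q+O(1)}$. A randomized version succeeds with probability $1-\delta$ in time $m^q\operatorname{poly}(n,m,\log(1/\delta))$.

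(b) Let $\varepsilon<\sqrt\lambda$. For each $m\ge2$ there are instances on $\lambda$-expanders with arbitrarily many $\varepsilon$-stable tracks.

The guarantee applies to each true track separately, however badly the others are corrupted. The list cannot be shortened without further assumptions, because each of its members is a stable true track for some ground truth.

An exponent depending on $\varepsilon$ is also necessary. Split a complete graph into $k$ equal groups, with identity measurements inside groups and zero matrices between them. This gives $m^k$ tracks with margin close to $1/k$.

**Theorem 5.3.** Fix $\sqrt\lambda<\varepsilon\le1$. There is a deterministic algorithm that, for any finite group and any $\lambda$-expander, uses $\operatorname{poly}(n)$ operations and lists, up to global right multiplication, all $\varepsilon$-stable assignments whose satisfied edges connect $[n]$.

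In particular, it finds a maximum consensus assignment whenever one of them is $\varepsilon$-stable. If the ground truth is $\varepsilon$-stable and is the unique such maximizer up to global multiplication, it is recovered exactly.

In Theorems 5.1(b) and 5.3, a group multiplication or comparison counts as one operation. For $\Gamma=S_m$ the time is therefore $\operatorname{poly}(n,m)$.

An Erdős–Rényi graph with $np\ge C_0\log n$, for a sufficiently large constant $C_0$, has $\lambda=O((np)^{-1/2})$ with high probability [27]. On such graphs every fixed $\alpha>0$ and every fixed $\varepsilon>0$ are thus allowed, down to the order of the connectivity threshold.

When errors are less frequent, the list can be reduced to the true tracks, even if no edge is good.

**Corollary 5.4.** Fix $0\le\delta<(1-\lambda)/4$ and consider permutation synchronization on a $\lambda$-expander. Suppose that each true track violates at most $\delta d_i$ edges at each node $i$. Then $P^*$ can be recovered exactly, up to a global permutation, in time $\operatorname{poly}(n,m)$.

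Without any stability assumption we obtain an approximation guarantee.

**Corollary 5.5.** Fix $\delta>0$. Given a unique game on a $\lambda$-expander with optimal value $\mathrm{OPT}$, one can find in time $\operatorname{poly}(n,m)$ a track with
$$\operatorname{val}(t)\ge\frac{\mathrm{OPT}-\sqrt\lambda}{1-\sqrt\lambda}-\delta .$$

## 6 Conclusion

On $\lambda$-expanders, the number $\sqrt\lambda$ determines both the fraction of correct matches needed for partial recovery and the margin needed for exact recovery within a bounded list. Polynomial-time algorithms attain both thresholds.

The thresholds are sharp over the class of $\lambda$-expanders; a particular graph may tolerate more corruption. Theorem 5.2(b) is a lower bound on the size of the list, and it leaves open the complexity of finding one stable track just below the threshold. The exponents in our running times are large, and it would be valuable to reach the threshold with a method as practical as that of [1].

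## References

1. Y. Shi, S. Li, G. Lerman. Robust multi-object matching via iterative reweighting of the graph connection Laplacian. NeurIPS, 2020.
2. D. Pachauri, R. Kondor, V. Singh. Solving the multi-way matching problem by permutation synchronization. NIPS, 2013.
3. S. Ling. Near-optimal performance bounds for orthogonal and permutation group synchronization via spectral methods. arXiv:2008.05341.
4. Q. Huang, L. Guibas. Consistent shape maps via semidefinite programming. Computer Graphics Forum, 2013.
5. Y. Chen, L. Guibas, Q. Huang. Near-optimal joint object matching via convex relaxation. ICML, 2014.
6. Y. Chen, E. Candès. The projected power method: an efficient algorithm for joint alignment from pairwise differences. Comm. Pure Appl. Math., 2018.
7. V. Huroyan, G. Lerman. Recovery theory for projected power iterations in permutation synchronization. arXiv:2609.09502.
8. G. Lerman, Y. Shi. Robust group synchronization via cycle-edge message passing. Found. Comput. Math., 2022.
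9. S. Li, Y. Shi, G. Lerman. Fast, accurate and memory-efficient partial permutation synchronization. arXiv:2203.16505.
10. S. Li, Y. Shi, G. Lerman. Efficient detection of long consistent cycles and its application to distributed synchronization. arXiv:2407.04260.
11. T. Maunu, G. Lerman. Depth descent synchronization in SO(D). Int. J. Comput. Vis., 2023.
12. S. Arora, S. Khot, A. Kolla, D. Steurer, M. Tulsiani, N. Vishnoi. Unique games on expanding constraint graphs are easy. STOC, 2008.
13. K. Makarychev, Y. Makarychev. How to play unique games on expanders. arXiv:0903.0367.
14. I. Dinur, P. Harsha, T. Kaufman, I. Livni Navon, A. Ta-Shma. List decoding with double samplers. arXiv:1808.00425.
15. A. Kolla. Spectral algorithms for unique games. Computational Complexity, 2011.
16. B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS, 2011.
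17. P. Anderson, S. Hopkins, A. Rajaraman, D. Steurer. Faster MAX-CUT on bounded threshold rank graphs. Preprint, 2025.
18. M. Bafna, D. Minzer. Solving unique games over globally hypercontractive graphs. arXiv:2304.07284.
19. Y. Bilu, A. Daniely, N. Linial, M. Saks. On the practically interesting instances of MAXCUT. arXiv:1205.4893.
20. S. Arora, R. Ge, S. Sachdeva, G. Schoenebeck. Finding overlapping communities in social networks: toward a rigorous approach. arXiv:1112.1831.
21. K. Audenaert, M. Nussbaum, A. Szkoła, F. Verstraete. Asymptotic error rates in quantum hypothesis testing. Comm. Math. Phys., 2008.
22. S. Karmalkar, A. Klivans, P. Kothari. List-decodable linear regression. NeurIPS, 2019.
23. V. Alev, F. Jeronimo, D. Quintana, S. Srivastava, M. Tulsiani. List decoding of direct sum codes. SODA, 2020.
24. S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. STOC, 2015.
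25. S. Khot, G. Kindler, E. Mossel, R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? SIAM J. Comput., 2007.
26. A. Singer, H.-T. Wu. Vector diffusion maps and the connection Laplacian. Comm. Pure Appl. Math., 2012.
27. C. Hoffman, M. Kahle, E. Paquette. Spectral gaps of random graphs and applications. Int. Math. Res. Not., 2021.

# Appendix

## A Proofs

We first prove the two propositions, then the positive parts of the theorems. One construction, in §A.6, gives both lower bounds. The corollaries come last.

### A.1 Proof of Proposition 4.1

By continuity we may assume that $\Theta\succ0$. Write $\Theta_i=\Theta[i,i]$ and $\tau=\sum_i\pi_i\operatorname{tr}\Theta_i$. Factor $Z=UU^\top$, let $U_i$ be the $i$-th block row of $U$, and put

$$R_i=(U_i^\top U_i)^{1/2},\qquad z_i=\|R_i\|_F,\qquad Y_{ij}=\operatorname{tr}(R_iR_j),\qquad F_{ij}=\|R_iR_j\|_*.$$

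The matrix $Y$ is a Gram matrix with $\operatorname{tr}Y=\sum_iz_i^2=1$, and $0\le Y_{ij}\le F_{ij}$. The polar decompositions of $U_i$ and $U_j$ show that $F_{ij}=\|U_iU_j^\top\|_*=\|Z[i,j]\|_*$.

Apply Hölder's inequality for Schatten norms, with exponents $4,2,4$, to the product

$$R_iR_j=R_i^{1/2}\cdot R_i^{1/2}R_j^{1/2}\cdot R_j^{1/2}.$$

This gives $F_{ij}\le\sqrt{z_iz_jY_{ij}}$. Since $\|\tilde X_{ij}\|\le1$, we also have $|\langle\tilde X_{ij},Z[i,j]\rangle|\le F_{ij}$. By Cauchy–Schwarz, $\|A\|\le1$ and (1),

$$\langle S,Z\rangle^2\le\Big(\sum_{i,j}A_{ij}z_iz_j\Big)\Big(\sum_{i,j}A_{ij}Y_{ij}\Big)\le\lambda+\sum_{i,j}\sqrt{\pi_i\pi_j}\,F_{ij}.\tag{3}$$

It remains to bound the last sum by $\sqrt\tau$. We have

$$F_{ij}\le\|Z[i,j]\Theta_j^{-1/2}\|_F\,(\operatorname{tr}\Theta_j)^{1/2}.$$

The assumption $Z\preceq\Theta$ implies $Z^{1/2}\Theta^{-1}Z^{1/2}\preceq I$, and hence $Z\Theta^{-1}Z\preceq Z$. Taking the trace of the $i$-th diagonal block gives

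$$\sum_j\|Z[i,j]\Theta_j^{-1/2}\|_F^2\le z_i^2.$$

By Cauchy–Schwarz, $\sum_j\sqrt{\pi_j}F_{ij}\le z_i\sqrt\tau$. Since $\sum_i\sqrt{\pi_i}z_i\le1$, the last sum in (3) is at most $\sqrt\tau$. ∎

### A.2 Proof of Proposition 4.2

(a) Let $\Pi$ be the projector onto the eigenvectors with eigenvalue at least $\sigma$, and suppose that its rank $r$ is positive. Proposition 4.1 with $Z=\Pi/r$ and $\Theta=I/r$ gives $\sigma^2\le\lambda+\sqrt{m/r}$. Thus $r\le Cm$.

(b) Let $\mathcal K$ be the compact convex set of matrices $K\succeq0$ that satisfy the diagonal bounds in (2). By the minimax theorem,

$$\min_{K\in\mathcal K}\lambda_{\max}(S-K)=\max_{Z\succeq0,\ \operatorname{tr}Z=1}\Big(\langle S,Z\rangle-\max_{K\in\mathcal K}\langle K,Z\rangle\Big).\tag{4}$$

The set $\mathcal K$ has an interior point, so semidefinite duality gives

$$\max_{K\in\mathcal K}\langle K,Z\rangle=C\inf\Big\{\sum_i\pi_i\operatorname{tr}\Theta[i,i]:\ \Theta\text{ diagonal},\ \Theta\succeq Z\Big\}.$$

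This quantity is always nonnegative. If $\langle S,Z\rangle>\sigma$, Proposition 4.1 shows that it is at least $C(\sigma^2-\lambda)^2=1\ge\langle S,Z\rangle$. Hence (4) is at most $\sigma$. ∎

### A.3 Proof of Theorem 5.1(a) and (b)

**Part (a).** For block matrices put

$$\langle M,M'\rangle_E=\frac1{m|E|}\sum_{ij\in E}\langle M[i,j],M'[i,j]\rangle.$$

The matrix $X^*=P^*P^{*\top}$ is feasible. First-order optimality of the minimizer $M$ therefore gives $\langle M,X^*\rangle_E\ge\langle M,M\rangle_E$. Since $\langle M,\tilde X\rangle_E\ge\alpha$ and $\langle\tilde X,\tilde X\rangle_E=1$, Cauchy–Schwarz gives $\langle M,M\rangle_E\ge\alpha^2$.

Let $Y_{ij}=\langle M[i,j],X^*_{ij}\rangle/m$. This is the average of the principal submatrices of $M$ indexed by the true tracks, so $Y\succeq0$ and $Y_{ii}=1$. Applying (1) to the matrix $(\sqrt{\pi_i\pi_j}\,Y_{ij})$ yields

$$\alpha^2\le\langle M,X^*\rangle_E\le\lambda+(1-\lambda)\sum_{i,j}\pi_i\pi_jY_{ij}.$$

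Taking $Q=P_j^{*\top}$ in the definition of overlap shows that the expected overlap is at least the last sum.

**Part (b).** Work in the regular instance. Put $\sigma_1=\sqrt\lambda+\Delta/4$, $\sigma_2=\sqrt\lambda+\Delta/2$ and $R=p(S)$. On $[-1,1]$ we have $0\le p\le1$. Hoeffding's inequality gives $p\le1/n$ on $[-1,\sigma_1]$ and $p\ge1/2$ on $[\sigma_2,1]$.

Since $\sigma_1^2-\lambda\ge\Delta^2/16$, Proposition 4.2(a) gives $\|R\|_F^2\le|\Gamma|(256\Delta^{-4}+1)$. Right multiplication by any group element commutes with $S$. Hence the columns $r_j=Re_{(j,1)}$, where $1$ is the identity of $\Gamma$, satisfy

$$\sum_j\|r_j\|^2=\|R\|_F^2/|\Gamma|\le256\Delta^{-4}+1.$$

Let $t$ be the track $(g_i^*)$. Since $p(y)\ge(y-\sigma_2)/2$ on $[-1,1]$, the same symmetry gives

$$\sum_{i,j}\sqrt{\pi_i\pi_j}\;r_j(i,g_i^*g_j^{*-1})=\bar t^\top R\bar t\ge\frac{\alpha-\sigma_2}2=\frac\Delta4.\tag{5}$$

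For a random walk from $j$, we have $S^se_{(j,1)}=\mathbb E\big[\sqrt{d_j/d_{i_s}}\,e_{(i_s,w_s)}\big]$. Thus $\mathbb E\hat r_j=r_j$.

The polynomial $p$ is a sum of distinct terms $\binom lk\big(\frac{1+y}2\big)^k\big(\frac{1-y}2\big)^{l-k}$, so $\sum_s|p_s|\le2^l$. The vector produced by one walk therefore has squared norm at most $4^ln$, and $\mathbb E\|\hat r_j-r_j\|^2\le1/n$. It follows that $\sum_j\mathbb E\|\hat r_j\|^2\le258\Delta^{-4}$.

Taking $h=g_j^{*-1}$, the expected accuracy is at least

$$\sum_{i,j}\pi_i\pi_j\,\mathbb E\,\frac{\hat r_j(i,g_i^*g_j^{*-1})^2}{\|\hat r_j(i,\cdot)\|^2}\ \ge\ \frac{(\Delta/4)^2}{\sum_j\mathbb E\|\hat r_j\|^2}\ \ge\ \frac{\Delta^6}{4128}.$$

Here $0/0=0$, and the first inequality is Cauchy–Schwarz together with (5). The number of walks is polynomial in $n$ for fixed $\Delta$. ∎

### A.4 Proof of Theorem 5.2(a)

Fix an $\varepsilon$-stable track $t$. For $x\in\mathcal X$ put

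$$f=x-t,\qquad\ell_i=1-\langle x_i,t_i\rangle,\qquad\ell=\sum_i\pi_i\ell_i,\qquad h=\|\bar f\|^2.$$

The vector $f_i$ has entry $-\ell_i$ at the selected keypoint. Its other entries are nonnegative and sum to $\ell_i$. Hence

$$\ell_i\le\|f_i\|\le\sqrt2\,\ell_i,\qquad\ell^2\le h\le2\ell.\tag{6}$$

Stability gives $\langle v_i(t),f_i\rangle\le-\varepsilon\ell_i$, while $\langle t_i,f_i\rangle=-\ell_i$. Therefore

$$\bar t^\top(S-\sigma I)\bar f\le-\kappa\ell\qquad\text{for every }x\in\mathcal X.\tag{7}$$

Also, $\sigma-\lambda\ge\sigma-\sqrt\lambda=\kappa$ and $C\le\kappa^{-4}$.

**Step 1: a few keypoints approximate the track.** Draw $i_1,\dots,i_q$ independently from $\pi$, and let $u_s$ be the keypoint of $t$ at $i_s$. Each vector $e_{u_s}/\sqrt{\pi_{i_s}}$ has mean $\bar t$ and, by (2), squared $K$-seminorm at most $C$. Hence

$$\mathbb E\|z-\bar t\|_K^2\le C/q.\tag{8}$$

With probability at least $1/2$ we have $\|z-\bar t\|_K^2\le2C/q$. We show that every such choice produces $t$.

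**Step 2: the concave program nearly recovers the track.** Expanding $\Phi_z$ and using (2) and (7),

$$\begin{aligned}
\Phi_z(x)-\Phi_z(t)&=2\bar t^\top(S-\sigma I)\bar f+\bar f^\top(S-\sigma I)\bar f-2\|\bar f\|_K^2-4\bar f^\top K(\bar t-z)\\
&\le-2\kappa\ell-\|\bar f\|_K^2+4\|\bar f\|_K\|\bar t-z\|_K\\
&\le-2\kappa\ell+4\|\bar t-z\|_K^2.
\end{aligned}$$

At a maximizer the left side is nonnegative, so

$$\ell\le\frac{4C}{\kappa q}\le\frac{\kappa^2}{250}.\tag{9}$$

**Step 3: the power iterations remove the remaining error.** Let $H=I+\frac12(S-\sigma I)$, so that $0\preceq H\preceq2I$. By (1) and (6),

$$\bar f^\top S\bar f\le\sum_{i,j}A_{ij}\|\bar f_i\|\|\bar f_j\|\le\lambda h+\Big(\sum_i\pi_i\|f_i\|\Big)^2\le\lambda h+2\ell^2.$$

Thus, for every $x\in\mathcal X$,

$$\bar f^\top H\bar f\le(1-\kappa/2)h+\ell^2.\tag{10}$$

Mark the quantities after one step with a subscript $+$. The projection satisfies $\langle H\bar x-\bar x_+,\bar t-\bar x_+\rangle\le0$. Substituting $\bar x=\bar t+\bar f$ and applying (7) to $x_+$ gives

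$$h_++\frac\kappa2\ell_+\le\bar f^\top H\bar f_+.\tag{11}$$

In particular, $h_+\le4h$. Since $H\succeq0$, we have $2\bar f^\top H\bar f_+\le\bar f^\top H\bar f+\bar f_+^\top H\bar f_+$. Combining this with (10) and (11) yields

$$h_++\kappa\ell_+-\ell_+^2\le(1-\kappa/2)h+\ell^2.\tag{12}$$

Let $\Psi=h+\frac34\kappa\ell$, and suppose that $\Psi\le\kappa^2/64$. Then (6) and $h_+\le4h$ give $\ell,\ell_+\le\kappa/4$. By (12),

$$\Psi_+\le(1-\kappa/2)h+\tfrac14\kappa\ell\le(1-\kappa/2)\Psi.$$

Initially $\Psi\le3\ell\le\kappa^2/64$ by (6) and (9), so this contraction holds at every step. After $\lceil4\kappa^{-1}\ln n\rceil$ steps, $h<1/(4n^2)$. Then $\|f_i\|<1/2$ for all $i$, and rounding returns $t$.

**Step 4: list size and time.** Fix deterministic rules for breaking ties. Each tuple of nodes produces at most $m^q$ tracks, and a random tuple produces any given stable track with probability at least $1/2$. Hence there are at most $2m^q$ stable tracks.

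Enumerating all tuples finds all of them. Alternatively, $\lceil\log_2(2m^q/\delta)\rceil$ independent random tuples suffice with probability $1-\delta$, by a union bound. ∎

### A.5 Proof of Theorem 5.3

We construct a set $\mathcal U$ of $\operatorname{poly}(n)$ keypoints of the regular instance. It will contain every track $t$ that is $\varepsilon$-stable, has a connected graph of satisfied edges, and selects the identity at node $1$.

Put

$$b=\frac{1+\varepsilon}2,\quad\gamma=\frac{\varepsilon-\lambda}2,\quad L=\lceil3\gamma^{-1}\ln n\rceil,\quad k=\lceil2/\gamma\rceil,\quad\theta=\frac{\gamma\,4^{-L}}{2n^2}.$$

Let $\tilde B=(I+S)/2$, and let $B$ be its $n\times n$ principal submatrix on such a track $t$. Both matrices are entrywise nonnegative, positive semidefinite and of norm at most $1$.

The track satisfies at least $\varepsilon d_i$ edges at node $i$, so $B\varphi\ge b\varphi$ entrywise. Also $B\le(I+A)/2$ entrywise. By (1),

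$$y^\top By\le(b-\gamma)\|y\|^2+\tfrac12\langle y,\varphi\rangle^2\qquad\text{for }y\ge0.\tag{13}$$

**Step 1: walks spread over the track.** Let $y_i=B^Le_i$. Then $\|y_i\|\ge\langle y_i,\varphi\rangle\ge b^L/n$. We claim that

$$\langle y_i,\varphi\rangle^2\ge\gamma\|y_i\|^2.\tag{14}$$

Let $\mu_s=B^s(i,i)>0$. The ratios $\mu_{s+1}/\mu_s$ are nondecreasing, by Cauchy–Schwarz. If (14) fails, (13) gives $\mu_{2L+1}/\mu_{2L}\le b-\gamma/2$. Then

$$\|y_i\|^2=\mu_{2L}\le(b-\gamma/2)^{2L}\le b^{2L}e^{-\gamma L}<b^{2L}/n^2,$$

a contradiction.

**Step 2: a bounded number of such walks reaches every node.** Join $i\ne j$ in an auxiliary graph if $B^{2L}(i,j)\ge\theta$. A satisfied edge has $B^{2L}(i,j)\ge4^{-L}/n\ge\theta$, so this graph is connected.

Take any $k$ distinct nodes. By (14), the sum of their unit vectors $y_i/\|y_i\|$ has squared norm at least $k^2\gamma>k+k(k-1)\gamma/2$. Two of these vectors therefore have inner product at least $\gamma/2$. For this pair,

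$$B^{2L}(i,j)=\langle y_i,y_j\rangle\ge\frac{\gamma b^{2L}}{2n^2}\ge\theta.$$

Thus the auxiliary graph has no independent set of size $k$. Alternate vertices of a shortest path are independent, so its diameter is less than $2k$.

**Step 3: exploration.** Given a keypoint $u$, multiply $e_u$ by $\tilde B$ a total of $2L$ times. After each multiplication, erase all entries below $\theta'=\theta/(4Ln)$. Let $\mathcal N(u)$ be the final support.

Each computed vector is nonnegative and bounded entrywise by the exact one. It therefore has norm at most $1$, and at most $\theta'^{-2}=\operatorname{poly}(n)$ nonzero entries. Hence $\mathcal N(u)$ is computed with $\operatorname{poly}(n)$ operations.

Suppose that $u$ is the keypoint of $t$ at node $i$. The restrictions $y^{(s)}$ of the computed vectors to $t$ satisfy $y^{(s+1)}\ge By^{(s)}-\theta'\mathbf 1$. The entries of $B^s\mathbf 1$ are at most $\sqrt n$, so

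$$y^{(2L)}\ge B^{2L}e_i-2L\sqrt n\,\theta'\mathbf 1\ge B^{2L}e_i-\tfrac\theta2\mathbf 1.$$

Thus $\mathcal N(u)$ contains the keypoints of $t$ at all auxiliary neighbors of $i$.

Start with the identity at node $1$. Repeat $2k$ times the operation of adding $\mathcal N(u)$ for every current keypoint $u$. The resulting set $\mathcal U$ does not depend on $t$, has polynomial size, and contains $t$.

**Step 4: recovery.** If $\mathcal U$ misses a node, there is no such track. Otherwise, restricting to $\mathcal U$ gives a partial instance in which $t$ remains $\varepsilon$-stable. Theorem 5.2(a) lists it in polynomial time.

We discard the outputs that fail connectivity or stability in the regular instance. This is easy to test, since at most $d_i$ group elements receive votes at node $i$.

Finally, the satisfied edges of a maximum consensus assignment connect $[n]$. Otherwise, multiplying one component on the right by a suitable element would satisfy an edge leaving it and lose no satisfied edge. So if a maximizer is stable, it is on the list, and a listed assignment of largest value is a maximizer. ∎

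### A.6 Proofs of Theorems 5.1(c) and 5.2(b)

**The construction.** Fix $m,k\ge2$ and $0<\rho<1$. Let $\mu$ be the law on $\mathbb Z_m^k$ with independent coordinates, each equal to $0$ with probability $\rho$ and otherwise drawn uniformly from $\mathbb Z_m$. Take $n=Nm^k$ nodes, and assign each vector $\zeta\in\mathbb Z_m^k$ to $N$ of them.

Independently for each pair $i<j$, create an edge with measurement $\tilde g_{ij}=c\in\mathbb Z_m$ with probability

$$\mu(\zeta_i-\zeta_j-c\mathbf 1).$$

These probabilities sum to at most $1$ over $c$. With the remaining probability there is no edge. We represent $\mathbb Z_m$ by cyclic permutation matrices. All estimates below hold with probability tending to $1$ as $N\to\infty$.

**The graph.** The edge probability is $\nu(\zeta_i-\zeta_j)$, where $\nu(w)=\sum_c\mu(w-c\mathbf 1)$. By Hoeffding's inequality, all degrees are $(1+o(1))Nm$. By the matrix Bernstein inequality, the adjacency matrix is within $o(N)$ of $(\nu(\zeta_i-\zeta_j))_{i,j}$ in operator norm.

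After division by $Nm$, the nonzero eigenvalues of the latter matrix are among the Fourier coefficients

$$\frac1m\sum_w\nu(w)e^{2\pi\mathrm i\langle\chi,w\rangle/m}=\rho^{|\operatorname{supp}\chi|}\;\mathbf 1\Big\{\sum_a\chi_a=0\Big\},\qquad\chi\in\mathbb Z_m^k.$$

A nonzero $\chi$ whose coordinates sum to zero has at least two nonzero coordinates. Hence the second eigenvalue of $G$ is $\rho^2+o(1)$.

**The competing ground truths.** For each $a\in[k]$, consider the ground truth $g_i^{(a)}=\zeta_i(a)$, with permutation matrices $P_i^{(a)}$. At any node $i$, the vectors $\zeta_i-\zeta_j-\tilde g_{ij}\mathbf 1$, for $j\in N(i)$, have empirical law $\mu+o(1)$.

It follows that each of the $km$ tracks $i\mapsto\zeta_i(a)+c$ receives a fraction $\rho+(1-\rho)/m+o(1)$ of the votes at every node. Each competing keypoint receives $(1-\rho)/m+o(1)$. These tracks are distinct and $(\rho-o(1))$-stable. Choosing $\varepsilon<\rho<\sqrt\lambda$ and $k$ arbitrarily large proves Theorem 5.2(b).

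**The overlap bound.** Let $\alpha\le\sqrt\lambda$. Choose $0<\rho<\alpha$ with $\rho+(1-\rho)/m>\alpha$, and let $k=2Lm$. For large $N$ we obtain a single data set on a $\lambda$-expander in which each $P^{(a)}$ has a fraction at least $\alpha$ of good edges.

For $a\ne a'$ and $i\sim\pi$, the difference $\zeta_i(a)-\zeta_i(a')$ is asymptotically uniform. Hence $\operatorname{ov}(P^{(a)},P^{(a')})\le\eta$, where $\eta=(1+o(1))/m$.

Give each keypoint of node $i$ mass $\pi_i/m$. For a candidate $\hat P$, let $O_a$ be the set of keypoints at which it agrees with $P^{(a)}$ under an optimal alignment. The mass of $O_a$ is $\operatorname{ov}(\hat P,P^{(a)})$, and that of $O_a\cap O_{a'}$ is at most $\eta$.

For $J\subseteq[k]$, let $s$ be the sum of the masses of $O_a$ over $a\in J$. Cauchy–Schwarz, applied to $\sum_{a\in J}\mathbf 1_{O_a}$, gives $s^2\le s+|J|^2\eta$. Thus $s\le1+|J|\sqrt\eta$.

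Given $L$ candidates, partition $[k]$ according to which candidate is best. The best overlap, averaged over $a$, is then at most

$$L/k+\sqrt\eta\le2/\sqrt m.$$

The data do not depend on $a$. Therefore, for some $a$, the same bound holds in expectation over the estimator's randomness. ∎

### A.7 Proofs of the Corollaries

**Corollary 5.4.** Call a track *accurate* if it violates at most $\delta d_i$ edges at each node $i$. An accurate track is $(1-2\delta)$-stable, and $1-2\delta>(1+\lambda)/2\ge\sqrt\lambda$. Theorem 5.2(a) therefore allows us to list all accurate tracks.

Let $t$ be accurate, and let $t^*$ be the true track that agrees with it at node $1$. Put $J=\{i:t_i=t_i^*\}$. The measurements are bijections, so each edge leaving $J$ is violated by $t$ or by $t^*$. Together with (1), this gives

$$(1-\lambda)\pi(J)\pi(J^c)\le\frac{|E(J,J^c)|}{2|E|}\le2\delta\min\{\pi(J),\pi(J^c)\}.$$

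If $J\ne[n]$, it follows that $(1-\lambda)/2\le2\delta$, a contradiction. So the accurate tracks are exactly the true tracks. ∎

**Corollary 5.5.** Choose $\sqrt\lambda<\sigma<1$ and a positive integer $q$. Run the first step of Algorithm 3 with these parameters, for all choices of keypoints. Let $t$ be an optimal track.

Inequality (8) does not use stability, so some choice has $\|z-\bar t\|_K^2\le C/q$. For its maximizer $x$, the bound $\|\bar x\|^2\ge\bar x^\top S\bar x$ gives

$$(1-\sigma)\,\bar x^\top S\bar x\ge\Phi_z(x)\ge\Phi_z(t)\ge\mathrm{OPT}-\sigma-2C/q.$$

Drawing a keypoint from each $x_i$ independently gives a track of expected value $\bar x^\top S\bar x$. The method of conditional expectations attains at least this value deterministically. Return the best track over all choices. Taking $\sigma$ close to $\sqrt\lambda$, and then $q$ large, proves the claim. ∎
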